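\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{de}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Cp}{\mathbb{C}^+}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pm}{\mathcal{P}_m}
\newcommand{\Bm}{\mathcal{B}_\mu}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Robustness Limits of an Ordinary Differential System coupled with a Damped String of Uncertain Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-input single-output ordinary differential equation is controlled through a string, which is driven in position at one end and damped only at the other. The controller is linear and time-invariant and measures the output of the ordinary differential equation. The density of the string is a small unknown perturbation of a Lipschitz profile. For an unstable plant, we determine which perturbations can be tolerated. Given a concave modulus of continuity $\mu$, a finite-dimensional controller that is robust to all small errors of modulus $\mu$ exists if and only if $\mu(h)=O(h\log(1/h))$. A robust controller of possibly infinite dimension exists if and only if $\int_0^1\mu(h)h^{-1}dh<\infty$. In particular, no such controller has a positive margin in the uniform norm. For errors that are constant on $m$ segments of unknown lengths, the largest tolerable relative error is found asymptotically as $m\to\infty$. It is $2d\log m/m$ for a fixed, nominally stable rational loop of relative degree $d$. For the best controller it is $\frac{\pi^2}{2\sigma\tau}\frac{\log\log m}{\log m}$, where $\sigma>0$ is the growth rate of the plant and $\tau$ is the travel time.
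\end{abstract}

\section{Introduction}

Cables, drilling pipes and transmission lines carry a control signal as a wave. A standard model for them is a string equation in feedback with an ordinary differential equation (ODE). When the wave speed $c$ is constant, this interconnection can be stabilized by backstepping \cite{krstic} and analyzed with Lyapunov functionals \cite{lyap}. Barreau, Gouaisbaut, Seuret and Sipahi \cite{source} rewrote it as a neutral time-delay system and obtained its exact stability region. They observed that an exact test settles neither robustness with respect to $c$ nor synthesis, and they gave sufficient conditions based on the Small-Gain theorem and on Quadratic Separation. The speed of a physical string varies along its length, and this variation is not known exactly. This paper asks how much of this uncertainty a given loop tolerates, and how much the best controller can tolerate.

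Two lines of work bear on the question. The first concerns the fragility of boundary feedback with respect to small delays \cite{datko,lrw} and to errors on a constant speed \cite{bch}. This fragility comes from a loop gain that does not vanish at high frequencies. When the uncontrolled reflections are sufficiently damped, a rational low-pass filter removes it \cite{auriol,michiels}. In the system of \cite{source} the string is damped and the ODE already acts as such a filter. The second line concerns the string alone, with a rough density. Its energy decays exponentially when the density has bounded variation \cite{cox}; see \cite{tw} for a characterization with more general densities. Building on Colombini, De Giorgi and Spagnolo \cite{cds}, Castro and Zuazua \cite{castro} showed that observability can fail for H\"older densities. Fanelli and Zuazua \cite{fanelli} identified log-Lipschitz regularity as the threshold for a finite loss of derivatives. These results describe slow decay and poor observability. They do not decide whether a feedback loop is stable, or whether a robust controller exists.

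Our approach is to study, at each frequency, the set of values taken by the transfer function of the string as the density varies. The upper bounds on this set rely on the approximate energy of \cite{cds}, and the resonant profiles are relatives of those in \cite{cds,castro,fanelli}. Choosing a coefficient as a function of the Pr\"ufer phase is a known device in spectral theory \cite{ek}. The new step is to show that the value set contains a whole annulus, of asymptotically exact width for segmented strings. This makes the Small-Gain condition essentially necessary. The Poisson inequality, used as in the classical theory of feedback limitations \cite{fl}, then gives bounds valid for every linear time-invariant controller.

The paper is organized as follows. Section 2 states the problem. Section 3 derives and bounds the transfer functions, and Section 4 describes their value sets. The main theorems are stated and proved in Section 5. Section 6 returns to two examples of \cite{source}.

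There are three contributions. They concern a single-input single-output ODE, linear time-invariant feedback from its output, and a string with a Lipschitz nominal profile and no internal damping.
\begin{enumerate}
\item A nominally stable loop tolerates all small density errors of concave modulus $\mu$ if and only if its gain decays at least like $\exp(-b\,\omega\mu(1/\omega))$ for some $b>0$ (Theorem~\ref{th:analysis}). A nonzero rational loop has infinitely many unstable poles for a generic continuous profile (Corollary~\ref{cor:generic}).
\item An unstable ODE can be robustly stabilized by a finite-dimensional controller exactly when $\mu$ is at most log-Lipschitz, and by some controller exactly when $\mu$ satisfies the Dini condition (Theorem~\ref{th:synthesis}). For H\"older errors of exponent less than one, robust controllers therefore exist, and all of them are infinite-dimensional.
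\item For strings made of $m$ segments, the tolerance of a fixed rational controller is found as $m\to\infty$ with its sharp constant. So is the optimal tolerance over all controllers, for an exponentially unstable ODE. Reaching the latter within a constant factor requires a controller order almost linear in $m$ (Theorem~\ref{th:segments}).
\end{enumerate}

\textbf{Notations:} $\Cp$ is the open right half-plane and $\Hinf$ is the space of bounded analytic functions on it. We identify $\Cc$ with $\R^2$ and write $[z,w]=\Im(\bar zw)$ for the determinant of two vectors. The notation $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$. For $p\in\Cp$, the Poisson probability measure on $\R$ is $d\pi_p(\omega)=\pi^{-1}\Re p\,|i\omega-p|^{-2}d\omega$. Two classical facts are used \cite{duren}.
\begin{itemize}
\item[(F1)] If $F$ is analytic on $\Cp$ and $|F|^2$ has a harmonic majorant, then $F(p)=\int F(i\omega)\,d\pi_p$.
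\item[(F2)] If $F\in\Hinf$ and $F\not\equiv0$, then $\log|F(i\omega)|$ is $\pi_p$-integrable and $\log|F(p)|\le\int\log|F(i\omega)|\,d\pi_p$.
\end{itemize}

\section{Problem Statement}

\subsection{Problem formulation}

For $t\ge0$ and $x\in[0,1]$, consider the system
\begin{subequations}\label{eq:problem}
\begin{align}
\dot X(t)&=AX(t)+B\big(u(1,t)+r(t)\big),\qquad y(t)=KX(t),\\
u_{tt}(x,t)&=c(x)^2u_{xx}(x,t),\\
u(0,t)&=v(t),\label{eq:drive}\\
u_x(1,t)&=-c_0u_t(1,t),
\end{align}
\end{subequations}
where $X(t)\in\R^n$, the other signals are scalar, and $c_0>0$. We assume that $H(s)=K(sI-A)^{-1}B$ is not identically zero. The speed is given by
\[
c(x)^{-2}=\bar c(x)^{-2}\big(1+g(x)\big).
\]
The nominal speed $\bar c$ is positive and Lipschitz, and $\tau=\int_0^1dx/\bar c(x)$ is the nominal travel time. The unknown function $g$ is the relative error on the density. It is always real and measurable, with $\|g\|_\infty\le1/2$.

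A \emph{controller} is any meromorphic function $C$ on $\Cp$ with $C(\bar s)=\overline{C(s)}$. It acts by $v=C(y+\tilde r)$, where $\tilde r$ is a measurement noise. The system of \cite{source} is the case $C=1$, $g=0$, $\bar c$ constant. Let $W_g$ be the transfer function from $v$ to $u(1,\cdot)$, and set
\[
L=HC,\qquad S_g=(1-LW_g)^{-1}.
\]
In the Laplace domain, $y=HS_gr+(S_g-1)\tilde r$ and $v=LS_gr+CS_g\tilde r$.

\begin{de}\label{de:stable}
The controller $C$ \textbf{stabilizes} $g$ if $S_g$, $HS_g$, $CS_g$ and $LS_g$ belong to $\Hinf$, that is, if the map $(r,\tilde r)\mapsto(y,v)$ is causal with finite $L^2$ gain. It is \textbf{admissible} if $C\not\equiv0$ and $C$ stabilizes $g=0$. An error $g$ is \textbf{destabilizing} if $HS_g$ has a pole in $\Cp$.
\end{de}

All the negative results below produce a destabilizing error, so they do not depend on the choice of a stability notion for the perturbed loop. Definition~\ref{de:stable} does not include a disturbance added to $v$, because $W_g$ itself can be unbounded when $g$ is rough. Such a disturbance is automatically tolerated whenever $W_g\in\Hinf$, which is the case for piecewise constant errors.

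\subsection{Description of the uncertainty}

A \emph{modulus} is a continuous, concave, nondecreasing function $\mu$ on $[0,\infty)$ that vanishes exactly at $0$. For $\eps\le1/2$, let $\Bm(\eps)$ be the set of all $g$ such that
\[
\|g\|_\mu:=\|g\|_\infty+\sup_{x\ne x'}\frac{|g(x)-g(x')|}{\mu(|x-x'|)}\le\eps .
\]
We write $\nu(\omega)=\omega\mu(1/\omega)$. The function $\nu$ is nondecreasing and $\nu(\omega)/\omega$ is nonincreasing, so that $\nu(\tau\omega)\asymp\nu(\omega)$.

Let $\Pm(\eps)$ be the set of all $g$ with $\|g\|_\infty\le\eps$ that are constant on each interval of some partition of $[0,1]$ into at most $m$ intervals. The lengths of these segments are arbitrary.

\begin{de}
An admissible controller $C$ is \textbf{$\mu$-robust} if, for some $\eps>0$, it stabilizes every $g\in\Bm(\eps)$. Its \textbf{tolerance} $\eps_m(C)$ is the supremum of the $\eps\le1/2$ such that it stabilizes every $g\in\Pm(\eps)$.
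\end{de}

\section{Input / Output Analysis}

In Sections 3 and 4, implied constants depend only on $\bar c$ and $c_0$, and on $\mu$ when a modulus is involved.

\subsection{Laplace transform of the string equation}

Let $U$ solve $U_{xx}=s^2c^{-2}U$ with $U(1)=1$ and $U_x(1)=-c_0s$. Then $W_g=1/E_g$, where $E_g(s)=U(0)$. Let $\eta$ solve the same equation with $\eta(0)=0$ and $\eta_x(0)=1$. The Wronskian of $U$ and $\eta$ is constant, so
\begin{equation}\label{eq:E}
E_g(s)=\eta_x(1)+c_0s\,\eta(1).
\end{equation}
The functions $E_g$ are entire. By Gronwall's inequality, they are locally bounded uniformly in $g$, and they depend continuously on $g\in L^1$, locally uniformly in $s$. Formula \eqref{eq:E} also gives $E_g(s)\ge1$ for real $s\ge0$.

\begin{lemma}\label{lem:max}
The function $E_g$ has no zero with $\Re s\ge0$, and $|W_g|^2$ has a harmonic majorant on $\Cp$.
\end{lemma}

\begin{proof}
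For $s\ne0$, an integration by parts gives
\[
-\frac{U_x(0)\overline{U(0)}}{s}=c_0+\int_0^1\Big(\frac{|U_x|^2}{s}+s\frac{|U|^2}{c^2}\Big)dx .
\]
If $\Re s\ge0$, the real part of the right-hand side is at least $c_0$. Hence $U(0)\neq0$, and
\begin{equation}\label{eq:passive}
c_0|W_g(s)|^2\le\Re Z(s),\qquad Z(s)=-\frac{U_x(0)}{sU(0)} .
\end{equation}
The function $Z$ is analytic on $\Cp$, so $\Re Z$ is harmonic. Finally, $E_g(0)=1$.
\end{proof}

\subsection{Gain of the uncertain string}

By symmetry it is enough to consider $s=i\omega$ with $\omega>0$. We always write $\lambda=\tau\omega$. A prime denotes the derivative with respect to $\xi=\tau^{-1}\int_0^xdx'/\bar c(x')\in[0,1]$. Since $\eta$ is now real, the function
\[
z=\bar c(0)^{-1/2}\big(\bar c^{1/2}\eta_x+i\omega\,\bar c^{-1/2}\eta\big)
\]
never vanishes. With the bounded function $q=-\tau\bar c_x/2$, it satisfies
\begin{equation}\label{eq:z}
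z'=i\lambda z-\lambda g\Im z-q\bar z,\qquad z(0)=1,\qquad E_g(i\omega)=Jz(1).
\end{equation}
Here $J$ is the invertible real-linear map
\[
Jz=\big(\bar c(0)/\bar c(1)\big)^{1/2}\Re z+ic_0\big(\bar c(0)\bar c(1)\big)^{1/2}\Im z,
\]
which depends neither on $g$ nor on $\omega$. Writing $z=e^{R+i\varphi}$ with $R(0)=\varphi(0)=0$, we get
\begin{equation}\label{eq:polar}
R'=-\frac\lambda2\,g\sin2\varphi-q\cos2\varphi,\qquad
\varphi'=\lambda+\lambda g\sin^2\varphi+q\sin2\varphi .
\end{equation}

Suppose that $\|g\|_\infty\le\eps$. Let $\chi$ be a $\pi$-periodic Borel function with $|\chi|\le1$ and mean $\langle\chi\rangle$. The primitive of $\chi-\langle\chi\rangle$ is bounded, and $\lambda=\varphi'+O(\eps\lambda+1)$. Therefore
\begin{equation}\label{eq:average}
\lambda\int_0^\ell\chi(\varphi)\,d\xi=\lambda\ell\langle\chi\rangle+O(\eps\lambda\ell+1),\qquad0\le\ell\le1 .
\end{equation}

We also need the variation of constants formula. Let $\Phi(\xi)$ be the real-linear flow of \eqref{eq:z} for $g=0$. It has determinant $1$, and $\|\Phi^{\pm1}\|\le e^{\|q\|_\infty}$. Put $f=\Phi^{-1}1$ and $w=\Phi^{-1}z$. Then $|f|\asymp1$ and $\Im z=[1,z]=[f,w]$, so that
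\begin{equation}\label{eq:w}
w'=-\lambda g\,[f,w]\,f,\qquad w(0)=1,\qquad E_g(i\omega)=J\Phi(1)w(1).
\end{equation}

\begin{lemma}\label{lem:upper}
Let $\|g\|_\infty\le\eps\le1/2$, and write $R_g=R(1)$.
\begin{itemize}
\item[(a)] $|W_g(i\omega)|\asymp e^{-R_g}$ and $|W_g(i\omega)-W_0(i\omega)|\lesssim\min(1,\eps\lambda)\,e^{|R_g|}$.
\item[(b)] $|R_g|\le\big(\pi^{-1}+O(\eps)\big)\eps\lambda+O(1)$.
\item[(c)] If $g\in\Pm(\eps)$, then $|R_g|\le\dfrac{\eps m}{2(1-\eps)}+O(1)$.
\item[(d)] If $g\in\Bm(\eps)$ and $\lambda\ge1$, then $|R_g|\lesssim\eps\nu(\lambda)+1$.
\end{itemize}
\end{lemma}

\begin{proof}
The first part of (a) follows from \eqref{eq:z}. As $R_0=O(1)$, it gives the second part when $\eps\lambda\ge1$. When $\eps\lambda\le1$, Gronwall's inequality in \eqref{eq:w} gives $|E_g-E_0|\lesssim\eps\lambda$, and we divide by $|E_gE_0|$. For (b), apply \eqref{eq:average} to $\chi=|\sin2\varphi|$, whose mean is $2/\pi$, and use \eqref{eq:polar}.

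Now let $\tilde g$ be a step function with $|\tilde g|\le\eps$ and total variation $\operatorname{Var}\tilde g$. Set $k=(1+\tilde g)^{1/2}$ and $V=k^{-1}(\Re z)^2+k(\Im z)^2$, so that $V\asymp|z|^2$. Between two jumps, \eqref{eq:z} gives
\[
|V'|\le\big(\lambda|g-\tilde g|/k+2|q|\big)V .
\]
At a jump, the change of $\log V$ is at most that of $\log k$ in absolute value. Consequently
\[
|R_g|\le\frac{\operatorname{Var}\tilde g}{4(1-\eps)}+\lambda\|g-\tilde g\|_\infty+O(1).
\]
For (c), take $\tilde g=g$, whose variation is at most $2\eps m$. For (d), sample $g$ at the left ends of $\lceil\lambda\rceil$ equal intervals in $x$. Then $\operatorname{Var}\tilde g\le\eps\nu(\lambda)$ and $\|g-\tilde g\|_\infty\le\eps\mu(1/\lambda)$.
\end{proof}

Lemmas~\ref{lem:max} and \ref{lem:upper}, together with (F1), show that $W_0\in\Hinf$. They also show that the functions $W_g$, $g\in\Pm(\eps)$, form a bounded subset of $\Hinf$.

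\subsection{Transfer functions of the coupled system}

Let $C$ be admissible, and define
\[
M=LS_0=H\cdot(CS_0),\qquad T=S_0-1=MW_0 .
\]
Both functions belong to $\Hinf$ and are not identically zero. Since $H$ is strictly proper,
\begin{equation}\label{eq:infinity}
S_0(s)\to1\quad\text{and}\quad sM(s),\ sL(s)\ \text{ remain bounded},\qquad\text{as }|s|\to\infty\text{ in }\Cp .
\end{equation}
In particular $C$ is bounded on some right half-plane, so admissible controllers are causal.

\begin{lemma}\label{lem:loop}
Let $C$ be admissible.
\begin{itemize}
\item[(a)] The controller $C$ stabilizes $g$ as soon as
\begin{equation}\label{eq:smallgain}
|M(i\omega)|\,|W_g(i\omega)-W_0(i\omega)|\le1/2\quad\text{for almost every }\omega>0 .
\end{equation}
\item[(b)] If $E_g(s)=L(s)$ for some $s\in\Cp$, then $g$ is destabilizing.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:max} and (F1), inequality \eqref{eq:smallgain} extends to $\Cp$. Part (a) then follows from the identity $S_g=S_0/\big(1-M(W_g-W_0)\big)$.

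For (b), note that $E_g\not\equiv L$, since $E_g\ge1$ on the positive real axis while $L\to0$. Hence $S_g=E_g/(E_g-L)$ has a pole at $s$. This pole is not cancelled by $H$. Indeed, $H(s)=0$ would give $M(s)=0$ and $S_0(s)=1$, and then $L(s)=0\ne E_g(s)$.
\end{proof}

\section{A frequency domain argument on value sets}

We now show that the bounds of Lemma~\ref{lem:upper} are essentially attained, with every phase. An arbitrary controller need not be continuous up to the imaginary axis, so the values are also needed slightly off the axis.

\begin{de}
A set $\mathcal G$ of errors \textbf{covers} $\mathcal K\subset\Cc$ at $\omega$ if there is an open disk $\mathcal N_\omega$ centered at $i\omega$ such that $\mathcal K\subset\{E_g(s):g\in\mathcal G\}$ for every $s\in\mathcal N_\omega$.
\end{de}

Suppose that $C$ is admissible, and that $\mathcal G$ covers $\mathcal K$ at $\omega$ and contains no destabilizing error. Lemma~\ref{lem:loop}(b) then gives
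\begin{equation}\label{eq:omit}
L(s)\notin\mathcal K\qquad\text{for all }s\in\mathcal N_\omega\cap\Cp .
\end{equation}
The main sets to be covered are the elliptic annuli
\[
\mathcal A(\rho)=\{Jz:\ e^{-\rho}\le|z|\le1\}.
\]

\begin{lemma}\label{lem:annulus}
\begin{itemize}
\item[(a)] For each $\delta\in(0,1/2]$ there exist $\eps_\delta\in(0,1/2]$ and $\Lambda_\delta\ge2$ with the following property. If
\[
0<\eps\le\eps_\delta,\qquad\Lambda_\delta/\eps\le\lambda_1\le\lambda,\qquad m\ge2(1+\delta)\lambda_1/\pi,
\]
then $\Pm(\eps)$ covers $\mathcal A\big((1-\delta)\eps\lambda_1/\pi\big)$ at $\omega$.
\item[(b)] Suppose that $\nu$ is unbounded. For each $\eps\in(0,1/2]$ there is $b_0>0$ such that the Lipschitz elements of $\Bm(\eps)$ cover $\mathcal A(b_0\nu(\omega))$ at every sufficiently large $\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Construction.} Let $\psi(\varphi)$ be either $\operatorname{sign}(\sin2\varphi)$ or $\sin2\varphi$. The mean $\beta=\langle\psi\sin2\varphi\rangle$ is $2/\pi$ in the first case and $1/2$ in the second. Let $\eps$ and $\lambda_1$ be as in (a), and let $\ell=\lambda_1/\lambda$. For $a=(a_1,a_2)$ in the rectangle
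\[
\Pi=\{|a_1|\le(1-\delta/2)\eps,\ |a_2|\le\delta\eps/2\},
\]
solve the phase equation in \eqref{eq:polar} with
\begin{equation}\label{eq:bragg}
g=a_1\psi(\varphi)+a_2\ \text{ for }\xi\le\ell,\qquad g=0\ \text{ for }\xi>\ell .
\end{equation}
Then $|g|\le\eps$, and $\lambda/4\le\varphi'\le2\lambda$ if $\Lambda_\delta$ is large. When $\psi$ is discontinuous, the equation is solved one quarter-turn of $\varphi$ at a time. The lower bound on $\varphi'$ makes the switching points continuous in $a$. In both cases, \eqref{eq:bragg} defines an error $g=g_a$ that depends continuously on $a$ in $L^1$.

\emph{Covering.} The functions $\sin2\varphi$ and $\psi\sin^2\varphi$ are odd, so their means vanish. Equations \eqref{eq:polar} and \eqref{eq:average} give
\[
R(1)=-\tfrac12\beta\lambda_1a_1+O(\eps^2\lambda_1+1),\qquad
\varphi(1)=\lambda+\tfrac12\lambda_1a_2+O(\eps^2\lambda_1+1).
\]
The ratio $J^{-1}E_{g_a}(s)/J^{-1}E_{g_a}(i\omega)$ tends to $1$ as $s\to i\omega$, uniformly on $\Pi$. Hence, for every $s$ in a small disk $\mathcal N_\omega$,
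\[
J^{-1}E_{g_a}(s)=\exp\big(i\lambda-\tfrac12\beta\lambda_1a_1+\tfrac i2\lambda_1a_2+\Gamma(a)\big),
\]
where $\Gamma$ is continuous on $\Pi$ and $|\Gamma|\lesssim(\eps_\delta+\Lambda_\delta^{-1})\eps\lambda_1$.

Let $\rho=(1-\delta)\beta\eps\lambda_1/2$. Each point of $\mathcal A(\rho)$ has the form $Je^{i\lambda+\zeta}$ with $-\rho\le\Re\zeta\le0$ and $|\Im\zeta|\le\pi$. It equals $E_{g_a}(s)$ whenever $a$ is a fixed point of
\[
a\longmapsto\Big(\frac{2\Re(\Gamma(a)-\zeta)}{\beta\lambda_1},\ \frac{2\Im(\zeta-\Gamma(a))}{\lambda_1}\Big).
\]
The first component is bounded by $(1-\delta)\eps+O(\eps_\delta+\Lambda_\delta^{-1})\eps$, and the second by $O(\eps_\delta+\Lambda_\delta^{-1})\eps$. For $\eps_\delta$ small and $\Lambda_\delta$ large, the map sends $\Pi$ into itself. By Brouwer's theorem, $\{g_a:a\in\Pi\}$ covers $\mathcal A(\rho)$.

\emph{Part (a).} Take $\psi=\operatorname{sign}(\sin2\varphi)$. The error $g_a$ is constant on each quarter-turn in $[0,\ell]$. Its number of segments is at most
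\[
2\varphi(\ell)/\pi+2\le2(1+\eps)\lambda_1/\pi+O(1).
\]
This is at most $m$ if $\eps_\delta\le\delta/2$ and $\Lambda_\delta$ is large.

\emph{Part (b).} Take $\psi=\sin2\varphi$, $\delta=1/2$ and $\lambda_1=\lambda$. Run the construction with the amplitude $\eps_\lambda=\kappa\eps\mu(1/\lambda)$ in place of $\eps$, where $\kappa>0$. This is allowed for large $\lambda$, because $\eps_\lambda\to0$ and $\eps_\lambda\lambda\to\infty$. We have $|g_a'|\le4\eps_\lambda\lambda$. For $h=|x-x'|$, the concavity and monotonicity of $\mu$ give
\[
|g_a(x)-g_a(x')|\lesssim\eps_\lambda\min(1,\lambda h)\le\kappa\eps\,\mu(h).
\]
So $g_a\in\Bm(\eps)$ if $\kappa$ is a small constant, and these errors cover $\mathcal A(\kappa\eps\nu(\lambda)/8)$.
\end{proof}

At the remaining frequencies, a rough estimate that is linear in $\eps$ is enough.

\begin{lemma}\label{lem:disk}
There exist $\eps_*,\kappa>0$ such that, for $0<\eps\le\eps_*$ and every $\omega>0$, the set $\mathcal P_3(\eps)$ covers at $\omega$ the disk of center $E_0(i\omega)$ and radius $\kappa\eps\min(1,\lambda)^6$.
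\end{lemma}

\begin{proof}
Differentiating $f=\Phi^{-1}1$ gives $f'=qf-\lambda\Phi^{-1}i$, so $[f,f']=-\lambda$. Thus $f=|f|e^{-i\vartheta}$ with $\vartheta(0)=0$ and $\vartheta'=\lambda/|f|^2$. Set $\theta=\min(1,\vartheta(1))$, so that $\theta\asymp\min(1,\lambda)$.

Let $I_1=[0,\theta/2]$ and $I_2=(\theta/2,\theta]$. For $|a_1|,|a_2|\le\eps\theta^3$, let $g_a$ equal $a_j$ where $\vartheta\in I_j$, and $0$ elsewhere. With $\vartheta$ as the independent variable, \eqref{eq:w} becomes $dw/d\vartheta=-g|f|^4\Im(e^{i\vartheta}w)e^{-i\vartheta}$. Hence, for all $s$ close enough to $i\omega$,
\[
(J\Phi(1))^{-1}E_{g_a}(s)=1-a_1v_1-a_2v_2+\Gamma(a),\qquad
v_j=\int_{I_j}|f|^4\sin\vartheta\,e^{-i\vartheta}d\vartheta,
\]
with $\Gamma$ continuous and $|\Gamma|\lesssim\eps^2\theta^6$. We have $|v_j|\lesssim\theta^2$ and
\[
|[v_1,v_2]|\asymp\int_{I_1}\int_{I_2}\sin\vartheta_1\sin\vartheta_2\sin(\vartheta_2-\vartheta_1)\,d\vartheta_2\,d\vartheta_1\asymp\theta^5 .
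\]
The real-linear map $\mathcal Va=a_1v_1+a_2v_2$ therefore has an inverse of norm $O(\theta^{-3})$.

A point of the required disk has the form $J\Phi(1)(1+\zeta)$ with $|\zeta|\lesssim\kappa\eps\theta^6$. The map $a\mapsto\mathcal V^{-1}(\Gamma(a)-\zeta)$ is bounded by $O(\eps+\kappa)\eps\theta^3$. For small $\eps_*$ and $\kappa$ it sends the square of parameters into itself, and a fixed point gives the required error.
\end{proof}

\section{Robust Stability Analysis}

From now on, implied constants may also depend on $H$ and $\delta$. They depend on $C$ only in the statements where one controller is fixed.

\subsection{An exact criterion for a given controller}

\begin{theo}\label{th:analysis}
Let $\mu$ be a modulus. An admissible controller is $\mu$-robust if and only if there is $b>0$ such that
\begin{equation}\label{eq:rolloff}
|L(i\omega)|\le\exp\big(-b\,\omega\mu(1/\omega)\big)\quad\text{for almost every sufficiently large }\omega .
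\end{equation}
Otherwise, every ball $\Bm(\eps)$ contains a destabilizing Lipschitz error.
\end{theo}

\begin{proof}
Assume \eqref{eq:rolloff}, and let $g\in\Bm(\eps)$. For $\eps$ small compared with $b$ and $\omega$ large, Lemma~\ref{lem:upper}(a) and (d) give
\[
|M(W_g-W_0)|\lesssim|L|\,e^{O(\eps\nu(\omega))}\le|L|^{1/2}\qquad\text{at }s=i\omega .
\]
By \eqref{eq:infinity}, inequality \eqref{eq:smallgain} holds beyond some frequency $\omega_1$ that does not depend on $\eps$. On $(0,\omega_1]$ its left-hand side is $O(\eps)$, by Lemma~\ref{lem:upper}(a) and (b). So \eqref{eq:smallgain} holds for small $\eps$, and $C$ is $\mu$-robust.

Conversely, suppose that some $\Bm(\eps)$ contains no destabilizing Lipschitz error. If $\nu$ is bounded, \eqref{eq:rolloff} follows from \eqref{eq:infinity}. Otherwise, Lemma~\ref{lem:annulus}(b) and \eqref{eq:omit} show that $L$ omits $\mathcal A(b_0\nu(\omega))$ on $\mathcal N_\omega\cap\Cp$ for all large $\omega$. As $|J^{-1}L(s)|<1$ for large $|s|$, we get $|J^{-1}L(s)|<e^{-b_0\nu(\omega)}$ for $s\in\Cp$ near $i\omega$. Taking boundary values yields \eqref{eq:rolloff} with $b=b_0/2$.
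\end{proof}

A quasi-polynomial is a finite sum of terms $p_j(s)e^{-h_js}$, with $p_j$ a polynomial and $h_j\ge0$. Quotients of quasi-polynomials include all rational controllers and the usual predictors, with or without a rational filter.

\begin{corollary}\label{cor:rational}
An admissible controller that is a quotient of quasi-polynomials is $\mu$-robust if and only if
\begin{equation}\label{eq:loglip}
\mu(h)=O\big(h\log(1/h)\big)\qquad\text{as }h\to0 .
\end{equation}
\end{corollary}

\begin{proof}
Condition \eqref{eq:loglip} means $\nu(\omega)=O(\log\omega)$, so it implies \eqref{eq:rolloff} by \eqref{eq:infinity}.

Conversely, $L$ is a quotient of quasi-polynomials. On the imaginary axis its denominator grows at most polynomially. Its numerator is $(i\omega)^l(F(\omega)+O(1/\omega))$, where $F$ is a nonzero linear combination of exponentials $e^{-ih_j\omega}$. The mean of $|F|^2$ on $[\omega,2\omega]$ has a positive limit. So, for some $k$ and all large $\omega$, we have $|L|\ge\omega^{-k}$ on a subset of $i[\omega,2\omega]$ of positive measure. Since $\nu$ is nondecreasing, \eqref{eq:rolloff} gives $b\nu(\omega)\le k\log\omega$.
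\end{proof}

Beyond this threshold, instability is typical in the sense of Baire. No nominal stability is assumed in the next statement.

\begin{corollary}\label{cor:generic}
Let $C\not\equiv0$ be rational and proper. Consider either the norm $\|\cdot\|_\infty$, or a norm $\|\cdot\|_\mu$ for which \eqref{eq:loglip} fails. Let $\mathcal X$ be the set of positive functions in the closure of the Lipschitz functions for this norm. For a residual set of speeds $c\in\mathcal X$, the transfer function from $r$ to $y$ has infinitely many poles in $\Cp$.
\end{corollary}

\begin{proof}
Write $E$ for the function \eqref{eq:E} associated with $c$. As in Lemma~\ref{lem:loop}, $E\not\equiv L$. Let $\mathcal O_k$ be the set of $c\in\mathcal X$ for which $E-L$ has a zero in $\Cp$ of modulus greater than $k$. It is open by Hurwitz's theorem.

To prove density, take any positive Lipschitz $\bar c$ and any small $\eps>0$. In the case of the uniform norm, let $\mu(h)=\sqrt h$. There is a sequence $\omega_j\to\infty$ with $\nu(\omega_j)/\log\omega_j\to\infty$. Since $L$ is rational and strictly proper, $L(i\omega_j)$ is interior to the annulus $\mathcal A(b_0\nu(\omega_j))$ of Lemma~\ref{lem:annulus}(b) for large $j$. Hence $E_g(s)=L(s)$ for some Lipschitz $g\in\Bm(\eps)$ and some $s\in\Cp$ close to $i\omega_j$. The speed $\bar c(1+g)^{-1/2}$ belongs to $\mathcal O_k$ and is at distance $O(\eps)$ from $\bar c$. So $\bigcap_k\mathcal O_k$ is residual. The zeros of $H$ can cancel only finitely many of the resulting poles.
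\end{proof}

\subsection{Existence of robust controllers}

\subsubsection{Motivations and main theorem}

Theorem~\ref{th:analysis} asks for a fast roll-off. Causality limits the roll-off, and an unstable plant does not allow the loop to be opened. The next theorem says exactly when these requirements are compatible.

\begin{theo}\label{th:synthesis}
Assume that $H$ has a pole with nonnegative real part, and let $\mu$ be a modulus.
\begin{itemize}
\item[(i)] A rational $\mu$-robust controller exists if and only if $\mu(h)=O(h\log(1/h))$ as $h\to0$.
\item[(ii)] A $\mu$-robust controller exists if and only if
\begin{equation}\label{eq:dini}
\int_0^1\frac{\mu(h)}{h}\,dh<\infty .
\end{equation}
\end{itemize}
In particular, every admissible controller has destabilizing Lipschitz errors of arbitrarily small uniform norm.
\end{theo}

\subsubsection{Proof of Theorem~\ref{th:synthesis}}

\paragraph{Controllers with a prescribed roll-off.}
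Let $D$ be the monic polynomial whose zeros are the poles of $H$ in $\Re s\ge0$, with their multiplicities. Let $k\ge1$ be its degree. The rational function $N=DH$ has no pole in $\Re s\ge0$ and does not vanish at the zeros of $D$.

Let $\Psi$ be analytic on $\Re s>-1/\tau$ and real on the real axis, with $\Re\Psi\ge0$ on $\Cp$. Let $P$ be the polynomial of degree less than $k$ that interpolates
\begin{equation}\label{eq:interp}
-(s+1)^{2k}E_0(s)\,e^{\Psi(s)}/N(s)
\end{equation}
at the zeros of $D$, with multiplicities. This polynomial is real and nonzero. Let $\|P\|$ be the largest modulus of its coefficients, and define
\begin{equation}\label{eq:controller}
Q=\frac{DP\,e^{-\Psi}}{(s+1)^{2k}},\qquad C=\frac{Q}{1+HW_0Q}.
\end{equation}

\begin{lemma}\label{lem:controller}
The controller \eqref{eq:controller} is admissible. For $\|g\|_\infty\le\eps$ it satisfies
\begin{equation}\label{eq:gain}
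|M(i\omega)|\,|W_g(i\omega)-W_0(i\omega)|\lesssim\eps\,\|P\|\exp\big(|R_g|-\Re\Psi(i\omega)\big),
\end{equation}
with a constant independent of $\Psi$. Suppose moreover that \eqref{eq:smallgain} holds for all $g$ in a set $\mathcal G\ni0$ on which $W_g$ is bounded in $\Hinf$. Then some admissible rational controller stabilizes every $g\in\mathcal G$.
\end{lemma}

\begin{proof}
We have $S_0=1+HW_0Q$, $CS_0=Q$ and $M=NPe^{-\Psi}/(s+1)^{2k}$. These three functions are analytic and bounded on the closed right half-plane. The interpolation makes $S_0$ divisible by $D$, so $HS_0\in\Hinf$ as well. Since $|M(i\omega)|\lesssim\|P\|e^{-\Re\Psi(i\omega)}/(1+\lambda)$, Lemma~\ref{lem:upper}(a) gives \eqref{eq:gain}.

For the last claim, set $D_1=D/(s+1)^k$. The functions $S_0/D_1$ and $Q/D_1$ are analytic on the closed right half-plane and tend to $1$ and $0$ at infinity. They are therefore uniform limits there of real, stable, proper rational functions. Let $F_1$ and $F_2$ be such approximations, and put
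\[
\Delta_g=D_1F_1-D_1HW_gF_2 .
\]
This function is close to $1-M(W_g-W_0)$, uniformly in $s\in\Cp$ and $g\in\mathcal G$. We can thus ensure $|\Delta_g|\ge1/4$ on $\Cp$. For the controller $F_2/F_1$, the four functions of Definition~\ref{de:stable} are $D_1F_j/\Delta_g$ and $D_1HF_j/\Delta_g$, $j=1,2$, and they are bounded. This controller is nonzero because $H\notin\Hinf$.
\end{proof}

\paragraph{Part (i).}
Lemma~\ref{lem:controller} with $\Psi=0$ and $\mathcal G=\{0\}$ provides an admissible rational controller. Both implications then follow from Corollary~\ref{cor:rational}.

\paragraph{Necessity in part (ii).}
Let $C$ be $\mu$-robust. The function $T=LW_0S_0$ is a nonzero element of $\Hinf$. By Theorem~\ref{th:analysis}, $\log|T(i\omega)|\le-b\nu(\omega)+O(1)$ for almost every large $\omega$. By (F2), $\int_1^\infty\nu(\omega)\omega^{-2}d\omega$ is finite. This is \eqref{eq:dini} with $h=1/\omega$.

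The last assertion of the theorem follows in the same way from Theorem~\ref{th:analysis}, applied to a modulus equal to $1/\log(1/h)$ near $0$.

\paragraph{Sufficiency in part (ii).}
Under \eqref{eq:dini}, the integral
\[
\Psi(s)=\int_1^\infty\frac{\tau s}{\tau s+t}\,\mu(1/t)\,dt
\]
converges locally uniformly on $\Re s>-1/\tau$, and $\Re\Psi\ge0$ on $\Cp$. For $\lambda\ge2$,
\[
\Re\Psi(i\omega)=\int_1^\infty\frac{\lambda^2\mu(1/t)}{\lambda^2+t^2}\,dt\ge\frac{\lambda-1}{2}\,\mu(1/\lambda)\ge\frac{\nu(\lambda)}4 .
\]
For small $\eps$, Lemma~\ref{lem:upper}(b) and (d) then give $|R_g|-\Re\Psi(i\omega)\le O(1)$ for all $\omega>0$ and all $g\in\Bm(\eps)$. The right-hand side of \eqref{eq:gain} is $O(\eps)$, so \eqref{eq:smallgain} holds for small $\eps$. The controller \eqref{eq:controller} is $\mu$-robust. \qed

\subsection{Sharp tolerances for segmented strings}

\subsubsection{Motivations and main theorem}

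A string assembled from $m$ segments has finitely many uncertain parameters. The question is then how accurately the segments must be made when $m$ is large.

\begin{theo}\label{th:segments}
\begin{itemize}
\item[(i)] Let $C$ be a fixed admissible rational controller, and let $d$ be the relative degree of $L=HC$. As $m\to\infty$,
\[
\eps_m(C)=\big(2d+o(1)\big)\frac{\log m}{m}.
\]
\item[(ii)] Assume that the largest real part $\sigma$ of the poles of $H$ is positive. As $m\to\infty$,
\[
\sup_{C\text{ admissible}}\eps_m(C)=\Big(\frac{\pi^2}{2\sigma\tau}+o(1)\Big)\frac{\log\log m}{\log m}.
\]
The same formula holds when the supremum is restricted to rational controllers of arbitrary degree.
\item[(iii)] If $\sigma>0$, there is a constant $\kappa$, depending only on $H$, $\bar c$ and $c_0$, such that every admissible rational controller of degree $n_C$ satisfies
\[
\eps_m(C)\le\kappa\,(n_C+1)\frac{\log m}{m},\qquad m\ge2 .
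\]
\end{itemize}
\end{theo}

The leading constants in (i) and (ii) do not depend on the damping $c_0$, and they depend on the nominal profile at most through $\tau$. By (iii), a rational controller that reaches a fixed fraction of the optimal tolerance has degree at least of order $m\log\log m/(\log m)^2$.

\subsubsection{Proof of Theorem~\ref{th:segments}}

The sets $\Pm(\eps)$ increase with $\eps$. For (i) and (ii), it is therefore enough to test one value of $\eps$ for each $m$ and each constant $\gamma>0$ below.

\paragraph{Part (i).}
Let $\eps=\gamma\log m/m$. We have $|M(i\omega)|\lesssim(1+\lambda)^{-d}$ with $d\ge1$.

Suppose that $\gamma<2d$. For $\lambda\le1/\eps$, the left-hand side of \eqref{eq:smallgain} is $O(\eps)$ by Lemma~\ref{lem:upper}(a) and (b). For $\lambda\ge1/\eps$, Lemma~\ref{lem:upper}(c) bounds it by a constant times
\[
\eps^d\exp\frac{\eps m}{2(1-\eps)}=m^{\gamma/2-d+o(1)} .
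\]
Both bounds tend to $0$, so $C$ stabilizes all of $\Pm(\eps)$ for large $m$.

Suppose that $\gamma>2d$. Choose $\delta$ so that $\gamma_1=\gamma(1-\delta)/(2+2\delta)$ exceeds $d$. Take $\lambda=\lambda_1=\pi m/(2+2\delta)$ in Lemma~\ref{lem:annulus}(a). For large $m$, the set $\Pm(\eps)$ covers $\mathcal A(\gamma_1\log m)$. Since $|L(i\omega)|\asymp m^{-d}$, the point $L(i\omega)$ is interior to this annulus. So \eqref{eq:omit} fails, and $\Pm(\eps)$ contains a destabilizing error.

\paragraph{Two bounds valid for every controller.}
Assume $\sigma>0$. Fix $\delta\in(0,1/2]$, let $\eps\le\min(\eps_*,\eps_\delta)$, and let $m\ge\Lambda_\delta/\eps$. Suppose that $C$ is admissible and that $\Pm(\eps)$ contains no destabilizing error. We claim that, almost everywhere and with constants independent of $C$,
\begin{align}
|S_0(i\omega)|&\lesssim\eps^{-1}\min(1,\lambda)^{-6},&&\lambda>0,\label{eq:Sbound}\\
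|L(i\omega)|&\lesssim\exp\big(-(1-\delta)\eps\min(\lambda,m)/\pi\big),&&\lambda\ge\Lambda_\delta/\eps .\label{eq:Lbound}
\end{align}
The first bound follows from Lemma~\ref{lem:disk}, from \eqref{eq:omit}, and from $S_0=E_0/(E_0-L)$.

For the second, apply Lemma~\ref{lem:annulus}(a) with $\lambda_1=\min(\lambda,m)$. This is allowed because $2(1+\delta)/\pi<1$. For each $\lambda\ge\Lambda_\delta/\eps$, the function $L$ omits $\mathcal A((1-\delta)\eps\lambda_1/\pi)$ on the half-disk $\mathcal N_\omega\cap\Cp$. We must exclude that $L$ lies on the outer side of this annulus. The centers of the half-disks fill a half-line, so their union is connected. On this union, $L$ is a continuous map into the Riemann sphere that omits the ellipse $\{Jz:|z|=1\}$. By \eqref{eq:infinity} it takes some values inside the ellipse, hence all its values lie inside. This proves \eqref{eq:Lbound}.

Now let $p$ be a pole of $H$ with $\Re p=\sigma$. Since $HS_0$ is bounded, $S_0(p)=0$ and $T(p)=-1$. By (F2), the integral of $\log|T|=\log|LW_0S_0|$ against $\pi_p$ is nonnegative. With \eqref{eq:Sbound}, this gives
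\begin{equation}\label{eq:poisson}
\int\log|T(i\omega)|\,d\pi_p\ge0,\qquad\int\log|L(i\omega)|\,d\pi_p\ge-\log(1/\eps)-O(1).
\end{equation}

\paragraph{Upper bound in part (ii).}
Let $\eps=\gamma\log\log m/\log m$. Suppose that, for infinitely many $m$, some controller stabilizes all of $\Pm(\eps)$. Let $I=\{\omega\in\R:\Lambda_\delta/\eps\le\tau|\omega|\le m\}$. Outside $I$ we use $|T|\le1+|S_0|$, and on $I$ we use $|T|\lesssim|L||S_0|$. Then \eqref{eq:Sbound}, \eqref{eq:Lbound} and the first inequality in \eqref{eq:poisson} give
\[
0\le\log(1/\eps)+O(1)-\frac{(1-\delta)\eps\tau}{\pi}\int_I|\omega|\,d\pi_p .
\]
The last integral equals $(2\sigma/\pi)\log(m\eps/\Lambda_\delta)+O(1)$, which is $(2\sigma/\pi+o(1))\log m$. Also $\log(1/\eps)=(1+o(1))\log\log m$. Dividing by $\log\log m$, we obtain
\[
(1-\delta)\,\frac{2\sigma\tau}{\pi^2}\,\gamma\le1 .
\]
As $\delta$ is arbitrary, $\gamma\le\pi^2/(2\sigma\tau)$.

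\paragraph{Lower bound in part (ii).}
Let $\eps=\gamma\log\log m/\log m$ with $\gamma<\pi^2/(2\sigma\tau)$. Choose $\delta>0$ so that $\gamma_2=2(1+\delta)\sigma\tau\gamma/\pi^2$ is less than $1$. Set $m_1=m\log m$ and $\kappa_m=2(1+\delta)\eps/\pi^2$. We use the controller \eqref{eq:controller} with
\[
\Psi(s)=\kappa_m\int_1^{m_1}\frac{\tau s}{\tau s+t}\,dt=\kappa_m\tau s\log\frac{\tau s+m_1}{\tau s+1}.
\]
The function
\[
\Re\Psi(i\omega)=\kappa_m\int_1^{m_1}\frac{\lambda^2\,dt}{\lambda^2+t^2}=\kappa_m\lambda\Big(\arctan\frac{m_1}{\lambda}-\arctan\frac1\lambda\Big)
\]
increases with $\lambda$. For large $m$ it is at least $(1+\delta/2)\eps\lambda/\pi-1$ when $\lambda\le\pi m$. It is therefore at least $\eps m-1$ when $\lambda\ge\pi m$. Lemma~\ref{lem:upper}(b) in the first range and Lemma~\ref{lem:upper}(c) in the second give
\[
|R_g|-\Re\Psi(i\omega)\le O(1)\qquad\text{for all }\omega>0\text{ and }g\in\Pm(\eps).
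\]

Put $\tau_m=\kappa_m\tau\log m_1$, so that $\sigma\tau_m=(\gamma_2+o(1))\log\log m$. On a fixed neighborhood of the zeros of $D$ we have $\Psi(s)=\tau_ms+O(1)$. Cauchy's estimates on disks of radius $1/\tau_m$ bound the interpolation data of \eqref{eq:interp}, and give $\|P\|\lesssim\tau_m^ke^{\sigma\tau_m}$. The right-hand side of \eqref{eq:gain} is thus at most a constant times
\[
\eps\,\tau_m^ke^{\sigma\tau_m}=(\log m)^{\gamma_2-1+o(1)},
\]
which tends to $0$. For large $m$, condition \eqref{eq:smallgain} holds on all of $\Pm(\eps)$. The functions $W_g$ are bounded in $\Hinf$ on this set, so Lemma~\ref{lem:controller} also provides a rational controller that stabilizes it.

\paragraph{Part (iii).}
Take $\delta=1/2$ and $\eps=\min(\eps_m(C)/2,\eps_*,\eps_\delta)$, so that $\eps_m(C)\lesssim\eps$. If $\eps m<\Lambda_\delta$, there is nothing to prove. Otherwise $1/\eps\le m$, and \eqref{eq:Lbound} and \eqref{eq:poisson} apply. Let $\upsilon$ be the uniform probability measure on $[m/\tau,2m/\tau]$. Then
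\begin{equation}\label{eq:two}
\int\log|L(i\omega)|\,d\pi_p-\int\log|L(i\omega)|\,d\upsilon\ge\frac{\eps m}{2\pi}-\log m-O(1).
\end{equation}
On the other hand, uniformly in $\zeta\in\Cc$,
\[
\int\log|i\omega-\zeta|\,d\pi_p=\log(1+|\zeta|)+O(1),\qquad
\int\log|i\omega-\zeta|\,d\upsilon=\log(m+|\zeta|)+O(1).
\]
Indeed, the first integral equals $\log|p-\zeta_-|$ with $\zeta_-=-|\Re\zeta|+i\Im\zeta$, and the second estimate follows by scaling $\omega$ by $m$. Each zero or pole of $L$ thus contributes at most $\log m+O(1)$ to the left-hand side of \eqref{eq:two}. There are at most $2(n+n_C)$ of them, so $\eps m\lesssim(n_C+1)\log m$. \qed

\begin{remark}
The proof explains the constant in (ii). Near the unstable poles, the filter that suppresses the possible resonances acts as an additional delay, close to $2\tau\eps\log m/\pi^2$. The design succeeds as long as the growth of the plant during this delay stays well below $1/\eps$, and the Poisson inequality shows that no other design improves the leading constant.
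\end{remark}

\begin{remark}\label{rem:damper}
These limits come from the total reflection at the driven end. Replace \eqref{eq:drive} by a drive through a dashpot, $u_x(0,t)=c_d(u_t(0,t)-\dot v(t))$ with $c_d>0$. The transfer function of the string becomes $W_g/(1+Z/c_d)$. By \eqref{eq:passive} and the inequality $|1+Z/c_d|^2\ge4\Re Z/c_d$, its modulus is at most $\frac12\sqrt{c_d/c_0}$ for every $g$. It depends continuously on $g$ on bounded frequency ranges, and $M\to0$ at infinity. The argument of Lemma~\ref{lem:loop}(a) then gives every nominally stable loop a positive margin in the uniform norm.
\end{remark}

\section{Examples}

\subsection{A loop certified by the Small-Gain theorem}

The first example of \cite{source} has $H(s)=-\frac{20}{21}(s+1)^{-1}$ and $C=1$. Take $c_0=1$. Theorem 1 of \cite{source} proves stability for every constant speed $c>20/21$. By Corollary~\ref{cor:generic}, this loop nevertheless has infinitely many unstable poles for a generic continuous speed. Around $\bar c=1$, Theorem~\ref{th:segments}(i) gives $\eps_m(C)\sim2\log m/m$.

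The mechanism can be checked by hand. For $\bar c=c_0=1$, the map $J$ is the identity. Starting from $x=0$, place $100$ pairs of segments with densities $1+\eps$ and $1-\eps$ and lengths $\pi/(2\omega\sqrt{1\pm\eps})$. End with a nominal segment of length $(\pi-\arctan\omega)/\omega$. The total length is $1$ when
\[
\omega+\arctan\omega=50\pi\big((1+\eps)^{-1/2}+(1-\eps)^{-1/2}\big)+\pi .
\]
For $\eps\in[0.05,0.06]$, this defines a continuous function $\omega(\eps)$ with values in $(316,317)$. Each pair multiplies the real number $z$ by $-\sqrt{(1-\eps)/(1+\eps)}$, so
\[
E_g(i\omega)=\Big(\frac{1-\eps}{1+\eps}\Big)^{50}e^{i(\pi-\arctan\omega)} .
\]
This number has the same argument as $H(i\omega)$. Its modulus is greater than $0.006$ at $\eps=0.05$ and less than $0.0025$ at $\eps=0.06$, while $0.0030<|H(i\omega)|<0.0031$. Hence $E_g(i\omega)=H(i\omega)$ for some $\eps\in(0.05,0.06)$, and the closed loop has a pole on the imaginary axis.

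This string has $m=201$ segments, for which the asymptotic formula gives $2\log m/m\approx0.053$. Its speed stays in $[0.97,1.04]$, and every constant speed in this interval gives a stable loop.

\subsection{An unstable ODE}

The second example of \cite{source} has $H(s)=(s^2-0.1s+2)^{-1}$. At any point of its nominal stability region, the controller $C=1$ has tolerance $\eps_m(C)\sim4\log m/m$.

For H\"older errors, $\mu(h)=h^\alpha$ with $0<\alpha<1$, no quotient of quasi-polynomials is a robust controller, by Corollary~\ref{cor:rational}. A robust controller is given explicitly by \eqref{eq:controller} with $\Psi(s)=(1+\tau s)^{1-\alpha}$. Indeed, $\Re\Psi(i\omega)\ge\sin(\pi\alpha/2)\,\nu(\lambda)$, which is the only lower bound on $\Psi$ needed in the proof of Theorem~\ref{th:synthesis}(ii). For $\alpha=1/2$, the filter $e^{-\Psi}$ is the transfer function of a damped heat equation on a half-line.

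\section{Conclusion}

We determined how much uncertainty on the density of a boundary-damped string can be tolerated by linear time-invariant feedback from the output of a single-input single-output ODE. For an unstable ODE, the threshold is log-Lipschitz regularity for finite-dimensional controllers and the Dini condition for arbitrary ones. For strings with many segments, we found the sharp asymptotic tolerance of a fixed rational controller and, when the ODE is exponentially unstable, that of the best controller. The second is much larger than the first, and approaching it requires a controller of high order.

The results do not cover internal damping, additional sensors on the string, or time-varying and nonlinear controllers. Remark~\ref{rem:damper} shows that a second damper removes the obstruction. Whether an adaptive controller can remove it without changing the actuator is left open.

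\end{document}
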